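\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Hiding dependence from conditional correlations]{A note on hiding the dependence of random variables from all quantile conditional correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two random variables are independent as soon as their correlation vanishes on every quantile set. We ask how dependent they can be if all these correlations are merely small. We show that any pair with continuous margins can be relabelled, by invertible maps that preserve the margins, so that all its quantile conditional correlations are arbitrarily small at once. They can even be bounded by $\omega(t)$ on sets of quantile width $t$, and this is possible for every pair if and only if the modulus $\omega$ satisfies $\int_0^1\omega(t)^2\,dt/t=\infty$. For a mixing stationary time series without ties, a single relabelling achieves the same bound at all lags. For three variables, in contrast, some forms of dependence cannot be hidden.
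\end{abstract}

\maketitle

\section{Introduction}

Among the postulates of \cite{Ren1959} is the requirement that a measure of dependence should not change when each variable is replaced by a one-to-one function of itself. Such a relabelling loses no information, but it can change the appearance of a joint distribution completely. \cite{KimSam1978} observed that pairs in which each variable determines the other can converge in law to an independent pair. Their examples belong to the shuffles of Min, which are dense among all copulas, see \cite{MikSheTay1992}; moreover, every copula has shuffles close to the product copula, see \cite{DurSarSem2009}. For mixing transformations, an approximation that is uniform over all lags was obtained in \cite{Bas2013}.

All these approximations work at a fixed resolution. A shuffle of Min is carried by finitely many line segments, so it is exposed by conditioning on a suitable small rectangle, where its correlation is $\pm1$. \cite{JawJelPit2024} proved that such conditioning detects every departure from independence: a pair with a regular density is independent if and only if it is uncorrelated on every quantile set. The regularity assumptions were removed in \cite{Tar2024}. Estimators and a conditional autocorrelation function based on this criterion were developed in \cite{PacJelPitWyl2024}.

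In this note we ask how dependent two random variables can be when their conditional correlation is at most $\varepsilon$ in absolute value on every quantile set. The hypothesis looks strong. Correlation is normalised afresh on each set, so the bound is equally demanding at all positions, scales and aspect ratios, however small the probability of the set. Nevertheless, Theorem~\ref{th:main} shows that every pair with continuous margins satisfies it after a relabelling. In particular, each variable may be a function of the other. The correlations can also be made to tend to zero with the width of the set, and Theorem~\ref{th:sharp} shows that the range of rates we obtain is exact. Theorem~\ref{th:series} gives the same conclusion for the conditional autocorrelation function of a time series, and Theorem~\ref{th:three} shows that it fails for three variables. As far as we know, it was open even whether a mutually completely dependent pair can have uniformly small conditional correlations.

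The proof draws on several older ideas. Singular measures that give nearly equal masses to adjacent intervals, and the square integral condition that governs their existence, go back to \cite{Car1967} and \cite{Kah1969}. The closest relatives of our construction are the inner functions of \cite{AleAndNic1999}, which yield non-invertible maps of the circle with such measures on their fibres. That mechanism alone cannot produce an invertible map, whose fibres are points. We therefore use it to record one bit of information at a time, in a way that resembles the feedback scheme of \cite{Hor1963}. The auxiliary randomness is then removed in the spirit of \cite{DvoWalWol1951}, and the relabelling is a limit of successive corrections, as in the method of \cite{AnoKat1970}.

Section~\ref{S:prel} fixes the notation. Section~\ref{S:main} contains the main theorem and its proof, followed by the converse and the results on time series and on three variables. Two examples are given in Section~\ref{S:examples}.

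\section{Preliminaries}\label{S:prel}

Let $(X,Y)$ be a random vector with continuous marginal distribution functions $F_X$ and $F_Y$; no joint density is assumed. The quantile function $Q_X(p):=\inf\{x: F_X(x)\ge p\}$ is strictly increasing on $(0,1)$, the variable $F_X(X)$ is uniform on $[0,1]$, and $X=Q_X(F_X(X))$ almost surely. Following \cite{JawJelPit2024}, with $0<p_1<q_1<1$ and $0<p_2<q_2<1$ we associate the {\it quantile set}
\[
A:=\{Q_X(p_1)\le X\le Q_X(q_1)\}\cap\{Q_Y(p_2)\le Y\le Q_Y(q_2)\}.
\]
Its {\it width} is $\ell(A):=\min(q_1-p_1,q_2-p_2)$. If $\bP[A]>0$, then $X$ and $Y$ are bounded and atomless under $\bP[\,\cdot\,|A]$, so their correlation under this measure is well defined. We denote it by $\Cor_A[X,Y]$.

We call $X'$ a {\it relabelling} of $X$ if it has the same law as $X$ and each of $X$ and $X'$ is almost surely a Borel function of the other. A {\it modulus} is a non-decreasing function $\omega\colon(0,1]\to(0,1]$ such that $\omega(t)/t$ is non-increasing. We shall consider the condition
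\begin{equation}\label{eq:div}
\int_0^1\frac{\omega(t)^2}{t}\,dt=\infty ,
\end{equation}
which holds, for example, for every constant modulus. It is equivalent to $\sum_k\omega(b^{-k})^2=\infty$ for any fixed $b>1$, and it implies that $\omega(t)/t\to\infty$ as $t\to0$.

The construction is carried out on the unit square. We write $|B|$ for the Lebesgue measure of $B$. Intervals and rectangles are non-degenerate, and $\ell(R)$ is the length of the shorter side of a rectangle $R=I\times J$. Let $\mu$ be a law on $[0,1]^2$ with uniform margins and full support. Cut $I$ into two intervals $I_1,I_2$, cut $J$ into two intervals $J_1,J_2$, and put
\[
\alpha:=\frac{\mu(I_1\times J)}{\mu(R)},\qquad \beta:=\frac{\mu(I\times J_1)}{\mu(R)},\qquad \gamma:=\frac{\mu(I_1\times J_1)}{\mu(R)}.
\]
Taking the first supremum over all such cuts, we define
\begin{equation}\label{eq:Delta}
\Delta_R(\mu):=\sup\frac{|\gamma-\alpha\beta|}{\big(\alpha(1-\alpha)\beta(1-\beta)\big)^{2/3}},\qquad D_\omega(\mu):=\sup_R\frac{\Delta_R(\mu)}{\omega(\ell(R))}.
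\end{equation}
We identify a copula density with its law, and set $d(c,c'):=\sup_R|\int_R(c-c')|$.

Finally, let $\langle w\rangle_I$ denote the average of a function $w$ over $I$. We say that a positive continuous function $w$ is {\it $\delta$-flat on $I$} if
\[
\left(\frac{e|I|}{|I'|}\right)^{-\delta}\le\frac{\langle w\rangle_{I'}}{\langle w\rangle_I}\le\left(\frac{e|I|}{|I'|}\right)^{\delta}\qquad\text{for all intervals } I'\subset I.
\]
Positive linear combinations and mixtures of $\delta$-flat functions are $\delta$-flat. If $w$ is $\delta$-flat and $|\log(\tilde w/w)|\le\delta'$ on $I$, then $\tilde w$ is $(\delta+2\delta')$-flat.

Given $\omega$, we call a family of continuous copula densities {\it regular} if there are $m,M,t_0>0$ such that every member $c$ takes values in $[m,M]$, and all its sections $c(\cdot,y)$ and $c(x,\cdot)$ are $\omega(|I|)/16$-flat on every interval $I$ with $|I|\le t_0$. The union of two regular families is regular. Under \eqref{eq:div}, a uniformly Lipschitz family with a common positive lower bound is regular, because $\omega(t)/t\to\infty$.

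\section{Main result}\label{S:main}

Our main result says that any dependence between two random variables can be hidden from all quantile conditional correlations simultaneously.

\begin{theorem}\label{th:main}
Let $\omega$ be a modulus satisfying \eqref{eq:div}, and let $(X,Y)$ be any random vector with continuous margins. Then there are relabellings $X'$ of $X$ and $Y'$ of $Y$ such that every quantile set $A$ of $(X',Y')$ has positive probability and
\begin{equation}\label{eq:bound}
\big|\Cor_A[X',Y']\big|\le\omega(\ell(A)).
\end{equation}
\end{theorem}

The proof uses four lemmas. The first shows that $\Delta_R$ controls the conditional correlation whatever the margins are.

\begin{lemma}\label{lm:hoeffding}
Let $(U,V)$ have a law $\mu$ with uniform margins and full support. Let $A=\{(U,V)\in R\}$, where $R=I\times J$, and let $f_1$ and $f_2$ be bounded strictly increasing functions on $I$ and $J$. Then $|\Cor_A[f_1(U),f_2(V)]|\le64\Delta_R(\mu)$.
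\end{lemma}

\begin{proof}
Let $G_i$, $m_i$ and $\sigma_i^2$, $i=1,2$, be the distribution functions, means and variances of $f_1(U)$ and $f_2(V)$ given $A$. By Hoeffding's formula, the conditional covariance is the integral over $(s,t)$ of the conditional covariance of the indicators of $\{f_1(U)\le s\}$ and $\{f_2(V)\le t\}$. Hence its absolute value is at most
\[
\Delta_R(\mu)\prod_{i=1}^2\int_{\mathbb R}\big(G_i(s)(1-G_i(s))\big)^{2/3}ds .
\]
Chebyshev's inequality gives $G_i(s)(1-G_i(s))\le\min\big(1,\sigma_i^2/(s-m_i)^2\big)$, so the $i$th integral is at most $8\sigma_i$.
\end{proof}

The second lemma shows that, within a regular family, it is enough to control a perturbation at a fixed resolution.

\begin{lemma}\label{lm:regular}
For every regular family and every $\varepsilon>0$ there is $\zeta>0$ such that any two members $c,c'$ with $d(c,c')\le\zeta$ satisfy $D_\omega(c')\le\max\big(1/2,\,D_\omega(c)+\varepsilon\big)$.
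\end{lemma}

\begin{proof}
Let $\mu$ be the law with density $c'$. Fix a rectangle $R=I\times J$ and a cut, and put $u:=|I_1|/|I|$ and $v:=|J_1|/|J|$.

First, let $\ell(R)\le t_0$. By symmetry we may assume that $\ell(R)=|I|$ and $u\le1/2$. Put $\delta:=\omega(|I|)/16$ and $\theta:=\delta\log(e/u)$. By flatness, the numbers $\alpha$ and $\alpha_j:=\mu(I_1\times J_j)/\mu(I\times J_j)$, $j=1,2$, lie in $[ue^{-\theta},ue^{\theta}]$, and $1-\alpha\ge\frac12(2e)^{-\delta}\ge\frac25$. Since $\gamma-\alpha\beta=\beta(1-\beta)(\alpha_1-\alpha_2)$ and $5\delta/3\le1/6$, the quotient defining $\Delta_R(\mu)$ in \eqref{eq:Delta} is at most
\[
4^{-1/3}\,\frac{2\theta ue^{\theta}}{(\frac25ue^{-\theta})^{2/3}}\le\frac52\,\delta\log(e/u)\,u^{1/3}(e/u)^{1/6}\le8\delta=\frac{\omega(\ell(R))}{2}.
\]

Second, let $\ell(R)>t_0$, and put $m_{ij}:=\mu(I_i\times J_j)$. Then
\[
|\gamma-\alpha\beta|=\frac{|m_{11}m_{22}-m_{12}m_{21}|}{\mu(R)^2}\le\frac{M^2}{m^2}\,u(1-u)v(1-v),
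\]
while $\alpha(1-\alpha)\beta(1-\beta)\ge(m/M)^4u(1-u)v(1-v)$. Thus there is $u_0>0$, depending only on the family and on $\omega$, such that the quotient is at most $\omega(t_0)/2$ unless $u,v\in[u_0,1-u_0]$. In the remaining case the four masses $m_{ij}$ lie in $[m(u_0t_0)^2,1]$, both for $c'$ and for $c$. On this range the quotient is a uniformly continuous function of the four masses. So, for small $\zeta$, its values for $c$ and $c'$ differ by at most $\varepsilon\omega(t_0)\le\varepsilon\omega(\ell(R))$.
\end{proof}

The third lemma splits the Lebesgue measure into two almost mutually singular parts, both flat on every interval. This is the only place where the full strength of \eqref{eq:div} is needed. Put $b:=128$, and call the intervals $[(i-1)b^{-k},ib^{-k}]\subset[0,1]$ the {\it cells of order $k$}.

\begin{lemma}\label{lm:slow}
Let $\omega$ be a modulus satisfying \eqref{eq:div}, let $0<\eta<1/3$, and let $\rho_1,\dots,\rho_L$ be integrable functions on $[0,1]$. For every sufficiently large $k_0$ there is a Lipschitz function $g$ on $[0,1]$ such that
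\begin{enumerate}
\item[(a)] $|g|\le1-\eta$ and $\int_0^1|g|\ge1-3\eta$;
\item[(b)] $\int_0^1g\rho_l=0$ for every $l$, and $g$ has zero integral over every cell of order $k_0$;
\item[(c)] $1+g$ and $1-g$ are $\omega(|I|)$-flat on every interval $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_k:=\lambda\omega(b^{-k})$, where $\lambda\in(0,10^{-4}]$ is an absolute constant to be fixed at the end. Then $\delta_k$ is non-increasing and $b^k\delta_k$ is non-decreasing. Call $k\ge1$ {\it good} if $\delta_k\ge\delta_{k-1}/2$. Along the other indices $\delta_k$ decreases geometrically, so the sum of $\delta_k^2$ over good $k$ diverges.

Let $k_0\ge1$ satisfy $Lb^{-k_0}\le\eta$. We define functions $g_k$, and write $v_k:=1-|g_k|$. Set $g_k:=0$ for $k\le k_0$. For $k\ge k_0$, set $g_{k+1}:=g_k$ if $k$ is not good. If $k$ is good, then on each cell $E$ of order $k$ set
\[
g_{k+1}(x):=g_k(x)+\delta_kv_E\sin(2\pi b^kx),\qquad v_E:=\min_Ev_k .
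\]
The increment vanishes at the endpoints of $E$ and has zero integral over $E$. We claim that $v_k>0$ and
\begin{equation}\label{eq:gk}
|g_{k+1}-g_k|\le\delta_kv_k,\qquad |g_{k+1}'|\le8b^k\delta_kv_{k+1}\quad\text{a.e.}
\end{equation}
The first inequality is clear, and gives $v_{k+1}\ge(1-\delta_k)v_k>0$. The second follows by induction. If $k$ is not good, we use $b^{k-1}\delta_{k-1}\le b^k\delta_k$. If $k$ is good, the inductive hypothesis gives
\begin{equation}\label{eq:good}
|g_k'|\le\tfrac18b^k\delta_kv_k ,
\end{equation}
whence $|g_{k+1}'|\le(\frac18+2\pi)b^k\delta_kv_k\le8b^k\delta_kv_{k+1}$.

Let $k\ge k_0$ be good and let $E$ be a cell of order $k$. By \eqref{eq:good}, we have $v_k\le2v_E$ on $E$, and $g_k$ differs from its value at the midpoint of $E$ by at most $\delta_kv_E/8$. Therefore
\[
\int_E(g_{k+1}^2-g_k^2)\ge\big(\tfrac12-\tfrac14\big)\delta_k^2v_E^2|E|\ge\frac{\delta_k^2}{16}\int_Ev_k^2 .
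\]
As $|g_k|\le1$, the sum of $\delta_k^2\int_0^1v_k^2$ over good $k\ge k_0$ is at most $16$. Hence $\int_0^1v_K^2\le\eta^2$ for some $K$, and so $\int_0^1|g_K|\ge1-\eta$. We stop there and redefine $g_k:=g_K$ for $k>K$; the inequalities \eqref{eq:gk} remain true.

Consider the functions $a\colon[0,1]\to[-1,1]$ that are constant on the interior of each cell of order $k_0$ and satisfy $\int_0^1ag_K\rho_l=0$ for all $l$. They form a non-empty compact polytope. At an extreme point $a$ of this polytope, $|a|=1$ on all but at most $L$ cells. Then $g:=(1-\eta)ag_K$ satisfies (a) and (b). Each $ag_k$ is Lipschitz, since $g_k$ vanishes at the endpoints of the cells of order $k_0$.

To prove (c), fix a sign and put $w:=1\pm g$ and $w_k:=1\pm(1-\eta)ag_k$. Since $w_k\ge v_k$, we get from \eqref{eq:gk} that
\[
|w_{k+1}-w_k|\le\delta_kw_k,\qquad|w_k'|\le8b^k\delta_kw_k .
\]
Given an interval $I$, define $k=k(I)$ by $b^{-k}\le|I|<b^{1-k}$. The oscillation of $\log w_k$ on $I$ is at most $8b\delta_k$. The function $w_{j+1}-w_j$ has zero integral over every cell of order $j$, and at most two such cells are partly covered by $I$. Hence
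\[
\Big|\int_I(w-w_k)\Big|\le\sum_{j\ge k}2b^{-j}\delta_k2^{j-k}\sup_Iw_k\le3\delta_k|I|\sup_Iw_k .
\]
It follows that $|\log\langle w\rangle_I-\log w_k(x)|\le C\delta_k$ for $x\in I$, with an absolute constant $C$ that does not depend on $\lambda$. Now let $I'\subset I$ and $k':=k(I')$, so that $0\le k'-k\le1+\log(|I|/|I'|)$. Comparing $w_k$ and $w_{k'}$ at a point of $I'$, we obtain
\[
\big|\log\langle w\rangle_{I'}-\log\langle w\rangle_I\big|\le2C\delta_k+2\delta_k(k'-k)\le(2C+2)\lambda\,\omega(|I|)\log\frac{e|I|}{|I'|}.
\]
It remains to choose $\lambda\le1/(2C+2)$.
\end{proof}

With time series in mind, we shall treat a whole sequence of pairs $(U_h,V_h)$, $h\ge1$, at once. We assume the following.
\begin{enumerate}
\item[(H)] Each pair has uniform margins on $[0,1]$ and satisfies $\bP[U_h=V_h]=0$. As $h\to\infty$, the pairs converge in law to an independent pair.
\end{enumerate}
Since the margins are fixed, approximation in $L^1$ by continuous functions shows that
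\begin{equation}\label{eq:mixing}
\bE[f_1(U_h)f_2(V_h)]\to\int_0^1f_1\int_0^1f_2\qquad\text{for all bounded Borel } f_1,f_2 .
\end{equation}
The last lemma replaces a random choice of a label by a deterministic one, uniformly in $h$.

\begin{lemma}\label{lm:pure}
Assume {\rm(H)} and let $\varepsilon>0$. Let $\pi(u)=(\pi_1(u),\dots,\pi_N(u))$ be a probability vector that is constant on each atom of a finite Borel partition of $[0,1]$. Then there is a Borel map $\kappa\colon[0,1]\to\{1,\dots,N\}$ such that $|B\cap\{\kappa=i\}|=\int_B\pi_i$ for every atom $B$ and every $i$, and
\[
\big|\bP[\kappa(U_h)=i,\ \kappa(V_h)=j]-\bE[\pi_i(U_h)\pi_j(V_h)]\big|\le\varepsilon\qquad\text{for all } h,i,j .
\]
\end{lemma}

\begin{proof}
Refine the partition into sets $B_1,\dots,B_r$ of measure at most $\varepsilon/4$. Starting from $\pi^0:=\pi$, we obtain $\pi^t$ from $\pi^{t-1}$ by replacing its values on $B_t$ with standard basis vectors, keeping the integral over $B_t$ unchanged. The vector $\pi^r$ then defines $\kappa$. Put
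\[
e_t(h):=\max_{i,j}\big|\bE[\pi^t_i(U_h)\pi^t_j(V_h)]-\bE[\pi^{t-1}_i(U_h)\pi^{t-1}_j(V_h)]\big| .
\]
However the replacement is made, $e_t(h)\le2|B_t|\le\varepsilon/2$ for all $h$, and $e_t(h)\to0$ as $h\to\infty$ by \eqref{eq:mixing}.

We claim that $e_t(h)$ can be made arbitrarily small for any finite set of indices $h$. Cut $B_t$ into $n$ pieces along the grid of mesh $1/n$. Give the pieces independent random labels, whose law is the value of $\pi$ on $B_t$, and use the corresponding basis vectors. Averaged over the labels, the new value of $\bE[\pi_i(U_h)\pi_j(V_h)]$ differs from the old one by at most $\bP[|U_h-V_h|\le1/n]$, which tends to zero by (H). Changing one label changes this value by at most $2/n$, so its variance is at most $2/n$ by the Efron--Stein inequality. Similarly, the measure of the part labelled $i$ converges in probability to $\int_{B_t}\pi_i$. Thus some labelling makes all these errors $o(1)$ as $n\to\infty$. Changing it on a set of measure $o(1)$ makes the integrals over $B_t$ exact, which proves the claim.

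Now put $H_1:=1$. Given $H_t$, choose $\pi^t$ so that $e_t(h)\le\varepsilon/(2r)$ for $h\le H_t$. Then choose $H_{t+1}>H_t$ so that the same bound holds for $h>H_{t+1}$. Each $h$ belongs to at most one of the ranges $(H_t,H_{t+1}]$, so $\sum_te_t(h)\le\varepsilon$.
\end{proof}

We can now construct the relabelling.

\begin{proposition}\label{pr:main}
Assume \eqref{eq:div} and {\rm(H)}. There are Borel maps $\varphi,\psi\colon[0,1]\to[0,1]$ such that $\varphi$ preserves the Lebesgue measure, $\psi(\varphi(u))=u$ for almost every $u$, and, for every $h$, the law $\mu_h$ of $(\varphi(U_h),\varphi(V_h))$ has full support and satisfies $D_\omega(\mu_h)\le1$.
\end{proposition}

\begin{proof}
We approximate $\varphi$ by random maps. A {\it channel} consists of a finite Borel partition $B_1,\dots,B_L$ of $[0,1]$ and Lipschitz probability densities $\rho_1,\dots,\rho_L$ on $[0,1]$ with $\sum_l|B_l|\rho_l\equiv1$. We write $\rho(u,x):=\rho_l(x)$ for $u\in B_l$, and put
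\[
c^\rho_h(x,y):=\bE[\rho(U_h,x)\rho(V_h,y)] .
\]
These are copula densities, and they are Lipschitz uniformly in $h$. We call the channel {\it admissible} if
\[
\inf_{h,x,y}c_h^\rho(x,y)>0\qquad\text{and}\qquad\sup_hD_\omega(c_h^\rho)<1 .
\]
In that case the family $(c^\rho_h)_{h\ge1}$ is regular. The channel $\rho\equiv1$ is admissible. We describe two operations, each of which turns an admissible channel $\rho$ into an admissible channel $\rho'$ with $\sup_hd(c_h^\rho,c_h^{\rho'})$ as small as we wish.

\smallskip
{\it Step 1: recording a bit.} Let $s\colon[0,1]\to\{-1,1\}$ be Borel, with zero integral over every $B_l$, and let $0<\eta<1/3$. Take $g$ from Lemma~\ref{lm:slow}, applied with the modulus $\omega/32$, and put
\[
\rho'(u,x):=\rho(u,x)\big(1+s(u)g(x)\big).
\]
By property (b) and the assumption on $s$, this is a channel for the partition refined by $s$.

Let $m:=\inf_{h,x,y} c_h^\rho(x,y)$, and let $\Lambda$ bound the values and the Lipschitz constants of all $\rho_l$. By (a), we have $\eta^2m\le c_h^{\rho'}\le4\Lambda^2$. Fix $y$, an interval $I$ and a point $x_0\in I$. The function
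\[
w(x):=\bE\big[\rho(U_h,x_0)\big(1+s(U_h)g(x)\big)\rho'(V_h,y)\big]
\]
is a non-negative combination of $1+g$ and $1-g$, and $w\ge\eta^2m$. By (c), it is $\omega(|I|)/32$-flat on $I$. Moreover, $|c_h^{\rho'}(\cdot,y)-w|\le4\Lambda^2|I|$ on $I$. Hence $c_h^{\rho'}(\cdot,y)$ is flat on $I$ with constant
\[
\frac{\omega(|I|)}{32}+\frac{8\Lambda^2|I|}{\eta^2m}.
\]
This is at most $\omega(|I|)/16$ when $|I|$ is below a threshold that does not depend on $h$, $y$ or $k_0$. The other sections are treated in the same way. So the densities $c_h^{\rho'}$, for all $h$ and all large $k_0$, form one regular family.

By (b), we have $|\int_I\rho_lg|\le3\Lambda b^{-k_0}$ for every interval $I$, and therefore $d(c_h^\rho,c_h^{\rho'})\le6\Lambda b^{-k_0}$. By Lemma~\ref{lm:regular}, the channel $\rho'$ is admissible for large $k_0$.

Let $(U,W)$ have joint density $\rho'$. Since $s$ is balanced on each $B_l$, the joint law of $W$ and the atom $B_l$ containing $U$ is the same as under $\rho$. For the same reason, with $\operatorname{sgn}0:=1$,
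\begin{equation}\label{eq:decode}
\bP[s(U)\ne\operatorname{sgn}g(W)]=\frac12\int_0^1(1-|g|)\le\frac{3\eta}2 .
\end{equation}

\smallskip
{\it Step 2: rounding.} Fix $0<\vartheta<1$ and let $N$ be large. Let $\chi_i$, $i=1,\dots,N$, be the indicator of $[(i-1)/N,i/N]$, with each jump inside $(0,1)$ replaced by a linear ramp on the interval of length $\vartheta/N$ centred at the jump. Then $\sum_i\chi_i\equiv1$, and $N\chi_i$ is a probability density with mass at most $\vartheta/4$ outside $[(i-1)/N,i/N]$.

Apply Lemma~\ref{lm:pure} to $\pi_i(u):=\int_0^1\rho(u,x)\chi_i(x)\,dx$ with $\varepsilon=N^{-3}$. Each set $\{\kappa=i\}$ has measure $1/N$, so
\begin{equation}\label{eq:rounded}
\rho'(u,x):=N\chi_{\kappa(u)}(x)
\end{equation}
is a channel for the partition generated by $\kappa$. We have $c_h^{\rho'}(x,y)=\sum_{i,j}a^h_{ij}\chi_i(x)\chi_j(y)$, where
\[
a_{ij}^h=N^2\,\bP[\kappa(U_h)=i,\ \kappa(V_h)=j]=N^2\iint c_h^\rho(x,y)\chi_i(x)\chi_j(y)\,dx\,dy+O(1/N)=c_h^\rho\Big(\frac iN,\frac jN\Big)+O(1/N),
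\]
uniformly in $h,i,j$. Thus $c_h^{\rho'}=c_h^\rho+O(1/N)$. Neighbouring coefficients differ by $O(1/N)$ and the ramps have slope $N/\vartheta$, so $c_h^{\rho'}$ is Lipschitz uniformly in $h$ and $N$. These densities, for all $h$ and all large $N$, therefore form a regular family. By Lemma~\ref{lm:regular}, the channel $\rho'$ is admissible for large $N$.

Let $(U,W)$ have joint density $\rho$, and, given $(U,W)$, draw an index $\iota$ with probabilities $\chi_i(W)$. By Lemma~\ref{lm:pure},
\begin{equation}\label{eq:coupling}
\bP[U\in B_l,\ \iota=i]=\bP[U\in B_l,\ \kappa(U)=i].
\end{equation}
Also, the whole interval $[(\iota-1)/N,\iota/N]$ lies within distance $2/N$ of $W$.

\smallskip
{\it Step 3: the induction.} We construct admissible channels $\rho^n$, $n\ge1$, of the form \eqref{eq:rounded}, with parameters $N_n$, $\kappa_n$ and $\vartheta_n:=2^{-n}$. We start with $N_1:=1$ and $\rho^1\equiv1$. Put $I_n(u):=[(\kappa_n(u)-1)/N_n,\kappa_n(u)/N_n]$, and let $U$ be uniform on $[0,1]$. We shall arrange that $N_{n+1}\ge2N_n$ and that, for some continuous $\psi_n\colon[0,1]\to[0,1]$,
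\begin{align}
\bP[I_{n+1}(U)\not\subset I_n(U)]&\le2^{-n},\label{eq:i1}\\
\bE\Big[\sup_{x\in I_{n+1}(U)}|\psi_n(x)-U|\Big]&\le3\cdot2^{-n},\label{eq:i2}\\
\int_Rc_h^{\rho^{n+1}}&\ge(1-2^{-n})\int_Rc_h^{\rho^n}\qquad\text{for all $h$ and all $R$ with } \ell(R)\ge1/n.\label{eq:i3}
\end{align}

Suppose that $\rho^n$ is given. The function $\tau(u):=N_n\,|[0,u]\cap\{\kappa_n=\kappa_n(u)\}|$ is non-decreasing and uniformly distributed on each set $\{\kappa_n=i\}$. Let $s_1,\dots,s_n$ be its first $n$ binary digits, written as $\pm1$. Each $s_j$ is balanced on the atoms generated by $\kappa_n,s_1,\dots,s_{j-1}$. Let $\mathcal P$ be the partition generated by $\kappa_n,s_1,\dots,s_n$. Choose one point in each of its atoms, and let $z(u)$ be the point chosen in the atom of $u$. The $2^n$ atoms inside $\{\kappa_n=i\}$ have equal measures, and their diameters add up to at most $1$. Hence $\bE|z(U)-U|\le2^{-n}$.

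Apply Step 1 to $s_1,\dots,s_n$ in turn, with $\eta:=2^{-n}/(2n)$. This gives an admissible channel with partition $\mathcal P$; let $(U,W)$ have this channel as its joint density. Recording a bit does not change the joint law of $W$ and the earlier labels. So $\bP[W\notin I_n(U)]\le2^{-n}/4$, and \eqref{eq:decode} holds for each of the $n$ bits. Consequently, the atom of $\mathcal P$ containing $U$ can be read off from $W$ with error probability at most $2^{-n}$. Approximating in $L^1$, we find a continuous $\psi_n\colon[0,1]\to[0,1]$ with $\bE|\psi_n(W)-z(U)|<2\cdot2^{-n}$.

Now apply Step 2 with $\vartheta=\vartheta_{n+1}$ to obtain $\rho^{n+1}$. Both $I_n(U)$ and $z(U)$ depend only on the atom of $\mathcal P$ containing $U$. Thus \eqref{eq:coupling} and the uniform continuity of $\psi_n$ give \eqref{eq:i1} and \eqref{eq:i2} once $N_{n+1}$ is large. Each of the $n+1$ operations moves the densities by an arbitrarily small $d$-distance, uniformly in $h$. As $\inf_{h,x,y}c_h^{\rho^n}(x,y)>0$, we can also ensure \eqref{eq:i3}.

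\smallskip
{\it Step 4: the limit.} By \eqref{eq:i1} and the Borel--Cantelli lemma, for almost every $u$ the intervals $I_n(u)$ are eventually nested and shrink to a point $\varphi(u)$. Each $\kappa_n(U)$ is uniform on $\{1,\dots,N_n\}$, so $\varphi$ preserves the Lebesgue measure. By \eqref{eq:i1}, we have $\bP[\varphi(U)\notin I_{n+1}(U)]\le2^{-n}$, and \eqref{eq:i2} gives
\[
\bE|\psi_n(\varphi(U))-U|\le4\cdot2^{-n}.
\]
Hence $\psi:=\limsup_n\psi_n$ satisfies $\psi(\varphi(u))=u$ almost everywhere.

For almost every $u$, the law with density $\rho^n(u,\cdot)$ converges weakly to the point mass at $\varphi(u)$. Thus $c_h^{\rho^n}$ converges weakly to $\mu_h$. The margins are uniform, so the masses of all rectangles converge, and their limits are positive by \eqref{eq:i3}. Passing to the limit in \eqref{eq:Delta}, for each rectangle and each cut, we get $D_\omega(\mu_h)\le1$.
\end{proof}

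\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $U_1:=F_X(X)$ and $V_1:=F_Y(Y)+a \pmod 1$. For all but countably many $a\in[0,1)$ we have $\bP[U_1=V_1]=0$; fix such an $a$. For $h\ge2$, let $U_h$ and $V_h$ be independent and uniform. Then (H) holds. Apply Proposition~\ref{pr:main} with the modulus $\omega/64$, and put $X':=Q_X(\varphi(U_1))$ and $Y':=Q_Y(\varphi(V_1))$. These are relabellings of $X$ and $Y$. Their quantile sets are the events $\{(\varphi(U_1),\varphi(V_1))\in[p_1,q_1]\times[p_2,q_2]\}$, which have positive probability. Lemma~\ref{lm:hoeffding}, with $f_1=Q_X$ and $f_2=Q_Y$, gives \eqref{eq:bound}.
\end{proof}

\begin{remark}[Rank correlations]
By Lemma~\ref{lm:hoeffding}, the bound \eqref{eq:bound} survives all strictly increasing transformations of $X'$ and $Y'$, even when they are chosen separately for each $A$. In particular, it holds for the conditional Spearman coefficient, whether the ranks are computed before or after conditioning.
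\end{remark}

\begin{remark}[What small conditional correlations imply]
The maximal correlation and the mutual information are invariant under relabelling. Hence, for any $\varepsilon>0$, the assumption $\sup_A|\Cor_A[X,Y]|\le\varepsilon$ places no restriction on either of them. Taking $Y=X$ in Theorem~\ref{th:main} shows that it also allows the coefficient of \cite{Cha2021} to equal $1$ in both directions. The assumption does restrict the copula at a fixed resolution. Indeed, for uniform margins, any weak limit as $\varepsilon\to0$ is uncorrelated on all rectangles of positive mass, and so is the product law by Theorem 1 of \cite{Tar2024}.
\end{remark}

Next, we show that condition \eqref{eq:div} cannot be weakened. When it fails, even one-sided functional dependence is impossible, provided the margins are mildly regular.

\begin{theorem}\label{th:sharp}
Let $\omega$ be a modulus with $\int_0^1\omega(t)^2\,dt/t<\infty$. Let $(X,Y)$ have continuous margins with $\bE[Y^2]<\infty$, and suppose that on some interval $X$ has a density bounded away from zero and infinity. If $|\Cor_A[X,Y]|\le\omega(\ell(A))$ for every quantile set of positive probability, then $Y$ is not almost surely a Borel function of $X$.

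Consequently, the conclusion of Theorem~\ref{th:main} holds for all pairs with continuous margins if and only if $\omega$ satisfies \eqref{eq:div}.
\end{theorem}

\begin{proof}
We use the subscript $I$ for conditioning on $\{F_X(X)\in I\}$, and write $\sigma_I$ for the conditional standard deviation. On some compact subinterval of $(0,1)$, the difference quotients of $Q_X$ lie between two positive constants $a\le a'$. Let $I_0$ be a dyadic interval of length $2^{-k}$ inside it. Letting $p_2\to0$ and $q_2\to1$ in the hypothesis, we get
\[
|\Cov_I[X,Y]|\le\omega(|I|)\,\sigma_I(X)\sigma_I(Y)\qquad\text{for all intervals } I\subset I_0 .
\]
Let $I\subset I_0$ be dyadic, with halves $I_-$ and $I_+$, and put $m_I(Z):=\frac12(\bE_{I_+}[Z]-\bE_{I_-}[Z])$. The law of total covariance gives
\[
m_I(X)\,m_I(Y)=\Cov_I[X,Y]-\tfrac12\big(\Cov_{I_-}[X,Y]+\Cov_{I_+}[X,Y]\big).
\]
By the Cauchy--Schwarz inequality and the law of total variance, the right-hand side is at most $2\omega(|I|)\sigma_I(X)\sigma_I(Y)$ in absolute value. Since $m_I(X)\ge a|I|/4$ and $\sigma_I(X)\le a'|I|/2$, we obtain $|m_I(Y)|\le4(a'/a)\,\omega(|I|)\sigma_I(Y)$.

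The numbers $\pm m_I(Y)$ are the increments of the dyadic martingale that converges to $\bE[Y|X]$. Using their orthogonality, and the law of total variance in each generation, we get
\[
\Var_{I_0}\big[\bE[Y|X]\big]=\sum_{I\subset I_0}\frac{|I|}{|I_0|}\,m_I(Y)^2\le16\Big(\frac{a'}a\Big)^2\Var_{I_0}[Y]\sum_{j\ge k}\omega(2^{-j})^2 .
\]
As $Y$ is atomless, $\Var_{I_0}[Y]>0$. For large $k$ the right-hand side is strictly smaller than $\Var_{I_0}[Y]$, so $Y$ is not almost surely equal to $\bE[Y|X]$. For the last statement, apply this to relabellings of $X=Y$ with a uniform law.
\end{proof}

We now turn to time series. To preserve stationarity, the same map must be applied to every observation, and it must work for infinitely many lags.

\begin{theorem}\label{th:series}
Let $\omega$ be a modulus satisfying \eqref{eq:div}, and let $(X_t)_{t\in\bZ}$ be strictly stationary with a continuous marginal distribution. Assume that $\bP[X_0=X_h]=0$ for $h\ge1$, and that $(X_0,X_h)$ converges in law to an independent pair as $h\to\infty$. Then there is a Borel map $S$ such that each $X_t':=S(X_t)$ is a relabelling of $X_t$ and
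\[
\bP[A]>0,\qquad\big|\Cor_A[X'_t,X'_{t+h}]\big|\le\omega(\ell(A))
\]
for all $t$, all lags $h\ne0$, and all quantile sets $A$ of $(X_t',X'_{t+h})$.
\end{theorem}

\begin{proof}
Let $F$ and $Q$ be the distribution and quantile functions of $X_0$. The pairs $(U_h,V_h):=(F(X_0),F(X_h))$ satisfy (H). Take $\varphi$ from Proposition~\ref{pr:main}, applied with the modulus $\omega/64$, and put $S:=Q\circ\varphi\circ F$. Lemma~\ref{lm:hoeffding} gives the bound for $t=0$ and $h\ge1$. The other cases follow from stationarity and the symmetry of correlation.
\end{proof}

\begin{remark}[Ties and mixing]
Neither of the two assumptions on $(X_0,X_h)$ can be dropped. Take uniform margins. If $\bP[X_0=X_h]>0$, then the law of $(S(X_0),S(X_h))$ charges the diagonal. By the Lebesgue--Besicovitch differentiation theorem, its restrictions to small squares centred at a typical point of that part converge, after rescaling and normalisation, to the uniform law on the diagonal. So the conditional correlations tend to $1$. Next, the rotation $X_t=X_0+t\theta\pmod1$ with irrational $\theta$ has no ties. However, $S(X_h)\to S(X_0)$ in probability along any sequence with $h\theta\to0\pmod 1$, and again the conditional correlations approach $1$.
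\end{remark}

Finally, \cite{JawJelPit2024} also characterise the joint independence of several variables, using quantile sets that restrict every coordinate to a quantile interval. This criterion turns out to be harder to evade.

\begin{theorem}\label{th:three}
There is a random vector $(X_1,X_2,X_3)$ with uniform margins such that, for all relabellings $X_i'$ of $X_i$,
\[
\sup_A\Cor_A[X_1',X_2']=1,
\]
where $A$ runs over the quantile sets of $(X_1',X_2',X_3')$ with positive probability.
\end{theorem}

\begin{proof}
Let $T_1,T_2,\dots$ list the maps of $[0,1)$ that permute the dyadic intervals of some common length by translations. Let $X_1$ and $X_3$ be independent and uniform. Put $E_k:=\{2^{-k}<X_3\le2^{1-k}\}$, and let $X_2:=T_k(X_1)$ on $E_k$.

Write $X_i'=S_i(X_i)$, where $S_i$ is measure preserving and invertible modulo null sets. By the weak approximation theorem, see \cite{Hal1956}, the maps $T_k$ are dense among such maps in the topology of $L^2$-convergence of $f\circ T$ for every $f\in L^2$. Approximating $S_2^{-1}\circ S_1$, we can choose $k$ so that the correlation of $S_1(X_1)$ and $S_2(T_k(X_1))$ is as close to $1$ as we wish.

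Up to a null set, $E_k=\{X_3'\in B\}$ for a Borel set $B$ of positive measure. Let an interval $J$ shrink to a density point of $B$ in $(0,1)$. Then the law of $(X_1',X_2')$ given $X_3'\in J$ converges in total variation to the law of $(S_1(X_1),S_2(T_k(X_1)))$. It remains to let the first two quantile intervals increase to $(0,1)$.
\end{proof}

\section{Examples}\label{S:examples}

Example~\ref{ex:normal} makes the critical rate explicit for normal margins, and Example~\ref{ex:series} concerns the conditional autocorrelation function.

\begin{example}[Normal variables that determine each other]\label{ex:normal}
For $0<\varepsilon<1$ and $0\le r\le1$, consider the modulus $\omega(t):=\varepsilon(\log(e/t))^{-r}$. It satisfies \eqref{eq:div} exactly when $r\le1/2$. Let us apply Theorem~\ref{th:main} to a standard normal $X$ and $Y=X$. We obtain standard normal variables $X'$ and $Y'$, each a function of the other, such that
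\[
\big|\Cor_A[X',Y']\big|\le\frac{\varepsilon}{\sqrt{\log(e/\ell(A))}}
\]
on every quantile set. Their joint law is carried by the graph of a one-to-one map, yet it charges every rectangle in the plane. By Theorem~\ref{th:sharp}, no such pair exists if the square root is replaced by any higher power of the logarithm.
\end{example}

\begin{example}[Conditional autocorrelation of a deterministic series]\label{ex:series}
Theorem~\ref{th:series} applies, for instance, to every stationary Gaussian AR(1) series, however close its coefficient is to $1$. It also applies to series with no innovations at all. Let $(\xi_j)_{j\in\bZ}$ be independent fair bits, let $z_1,z_2,\dots$ enumerate $\bZ$, and put
\[
X_t:=\Phi^{-1}\Big(\sum_{k\ge1}2^{-k}\xi_{t+z_k}\Big),
\]
where $\Phi$ is the standard normal distribution function. A tie $X_0=X_h$ almost surely forces the bits to be periodic, so it has probability zero. For any $n$, the first $n$ binary digits of $\Phi(X_0)$ and $\Phi(X_h)$ are independent when $h$ is large. Thus the assumptions of Theorem~\ref{th:series} hold.

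Each $X_t$ determines all the bits almost surely. The relabelled series is therefore stationary, has standard normal margins, and obeys a recursion $X'_{t+1}=T(X'_t)$ with $T$ invertible modulo null sets. A single observation determines its entire past and future. Still, taking $\omega\equiv\varepsilon$, its conditional autocorrelation function in the sense of \cite{PacJelPitWyl2024} is at most $\varepsilon$ in absolute value at every non-zero lag and for every quantile split.
\end{example}

\end{document}
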